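\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gap}{gap}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks
\title{On concentration of measure for random recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove tail bounds for functionals of the shape of a random $b$-ary recursive tree which need not satisfy any recursion.
We assume only that a rotation moving a subtree of size $s$ changes the functional by at most $s^\alpha$, for a fixed $\alpha\in[0,1]$.
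For deviations between the Gaussian scale and a small multiple of $n^{1+\alpha}$, where $n$ is the size of the tree, the bounds are optimal for this class up to a constant factor in the exponent.
The upper bounds carry over to random linear recursive trees with any real parameter $\beta\ge0$, with rotations replaced by reattachments of branches.
For the $b$-ary trees we also prove a logarithmic Sobolev inequality with a constant independent of $n$, in which a rotation of size $s$ has weight $1+\log s$.
No nondecreasing weight of smaller order is possible.
The associated Metropolis chain mixes after an expected number of $O(n\log n)$ rotations from any initial tree.
\end{abstract}

\section{Introduction}
Tail bounds for parameters of random search trees and recursive trees are usually derived from a recursion of sum type.
Such a recursion writes the parameter as a weighted sum of its values on the subtrees of the root plus a toll.
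The best known case is the internal path length of the random binary search tree, that is, the cost of quicksort.
Its large deviations were studied by \citet{MH}, and its Laplace transform was bounded inductively by \citet{Ro} and \citet{FJ}.
\citet{AN} treated the Wiener index in this way.
\citet{Mu} extended their argument to a class of multivariate recursions and, by comparing P\'olya urns, to the path length and Wiener index of random $b$-ary and linear recursive trees.
The resulting tail bounds for the centered and rescaled parameters have the form $\exp(-cu\log(1+u))$.

In this paper we show that these bounds reflect a property of the law of the tree itself.
They hold for every functional that is stable under local changes of the tree, and for a whole scale of stability conditions we find the best possible bound.

We use the following model.
Fix $b\ge2$ and positive numbers $a_1,\dots,a_{b-1}$ with sum $1$, extended by $a_{k+b-1}=a_k$.
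Let $\cT_n$ be the set of $b$-ary trees with $n$ nodes; each has $(b-1)n+1$ external nodes.
We start with a single external node.
In each step the $k$-th external node from the left is chosen with probability proportional to $a_k$ and is turned into a node with $b$ external children.
Let $T_n\in\cT_n$ be the tree after $n$ steps and $\pi_n$ its law.
For equal weights this is the shape of the random $b$-ary recursive tree, and for $b=2$ that of the random binary search tree.
Unequal weights will give access to linear recursive trees.

Suppose that the $j$-th child of a node $v$ is a node $u$.
From these two nodes hang $2b-1$ possibly empty subtrees $U_1,\dots,U_{2b-1}$, listed from left to right, of which $u$ carries $U_j,\dots,U_{j+b-1}$.
A \emph{rotation} replaces $j$ by $j\pm1\in\{1,\dots,b\}$ in this description and changes nothing else.
For $b=2$ it is the usual rotation of search trees.
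If it turns $T$ into $T'$ we write $T\sim T'$.
Its \emph{size} $s(T,T')$ is the larger of the sizes of the subtree rooted at $u$ before and after the move.
We call $F:\cT_n\to\mathbb R$ \emph{$\alpha$-Lipschitz} if
\[
|F(T)-F(T')|\le s(T,T')^\alpha\qquad\text{whenever }T\sim T'.
\]
For $\alpha\in[0,1]$ and $t\ge0$ put
\[
\sigma_n^2:=n\sum_{k=1}^nk^{2\alpha-2},\qquad
I_n(t):=\min\Big\{\frac{t^2}{\sigma_n^2},\ \frac t{n^\alpha}\log\Big(1+\frac t{n^\alpha}\Big)\Big\}.
\]
Thus $\sigma_n^2$ has order $n$ for $\alpha<1/2$, order $n\log n$ for $\alpha=1/2$, and order $n^{2\alpha}$ for $\alpha>1/2$.
Throughout, $c$ and $C$ are positive constants which depend only on $b$, the weights and $\alpha$, and may change from line to line.
Our main result consists of the next two theorems.

\begin{theorem}\label{upper}
Let $\alpha\in[0,1]$. For all $n\ge1$, all $\alpha$-Lipschitz $F:\cT_n\to\mathbb R$ and all $t>0$,
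\begin{equation}\label{bound}
P\big(|F(T_n)-E[F(T_n)]|\ge t\big)\le2\exp(-c\,I_n(t)).
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
Let $\alpha\in[0,1]$. There are $c,C>0$ such that for all $n$ and $t$ with $\sigma_n\le t\le cn^{1+\alpha}$ some $\alpha$-Lipschitz $F:\cT_n\to\mathbb R$ satisfies
\[
P\big(F(T_n)-E[F(T_n)]\ge t\big)\ge\exp(-C\,I_n(t)).
\]
\end{theorem}

Deviations larger than $2(b-1)n^{1+\alpha}$ are impossible by Lemma \ref{connected} below.

To give examples, let $s_v$ be the size of the subtree rooted at $v$.
A rotation alters the set of descendants of one node only.
Hence the path length $\sum_{v\ne\mathrm{root}}s_v$ and the normalized Wiener index $n^{-1}\sum_vs_v(n-s_v)$ satisfy the condition with $\alpha=1$.
For unit edge weights we recover the bounds of \citet{Mu}, apart from the values of the constants.
The same bounds now hold for $(2n)^{-1}\sum_{\{u,v\}}\phi(d(u,v))$, where $d$ is the distance in the tree and $|\phi(k+1)-\phi(k)|\le1$.
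They also hold for the reciprocal of the spectral gap of the Laplacian of the tree.
Indeed, this is the largest eigenvalue of $\sum_v\chi_v\chi_v^T$, where $\chi_v$ is the centered indicator vector of the subtree at $v$, and $\|\chi_v\|^2\le s_v$.
For $\alpha=0$ we obtain Gaussian tails on the scale $\sqrt n$ for the rotation distance to an arbitrary nonempty subset of $\cT_n$.

In the linear recursive tree of \citet{Pi}, each new node chooses its parent $u$ with probability proportional to $1+\beta\deg(u)$, where $\deg(u)$ counts the children of $u$.
This includes the random recursive tree ($\beta=0$) and the plane oriented recursive tree ($\beta=1$).
A \emph{slide} of size $s$ takes some children of a node other than the root, whose subtrees have $s$ nodes in total, and reattaches them to their grandparent.

\begin{corollary}\label{linear}
Let $\beta\ge0$ be real and $\alpha\in[0,1]$.
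Let $F$ be a function on unlabelled rooted trees with $n\ge2$ nodes which changes by at most $s^\alpha$ under each slide of size $s$.
Then \eqref{bound} holds with $T_n$ replaced by the random linear recursive tree of size $n$, and with $c$ depending only on $\alpha$ and $\beta$.
\end{corollary}

The case $\alpha=0$ of Theorem \ref{upper} comes from an inequality which requires no assumption on the functional.
Write $\Ent(f):=E[f\log f]-E[f]\log E[f]$ and
\[
\cE(F):=\sum_{\{T,T'\}:\,T\sim T'}\big(1+\log s(T,T')\big)\min\{\pi_n(T),\pi_n(T')\}\,\big(F(T)-F(T')\big)^2.
\]

\begin{theorem}\label{lsi}
For all $n\ge1$ and all $F:\cT_n\to\mathbb R$,
\[
\Ent\big(F(T_n)^2\big)\le C\,\cE(F).
\]
If this holds with $1+\log s$ replaced by a nondecreasing function $\omega(s)$, then $\liminf_{s\to\infty}\omega(s)/\log s>0$.
\end{theorem}

\begin{corollary}\label{mixing}
Let $n\ge2$ and consider the Markov chain on $\cT_n$ which jumps from $T$ to $T'\sim T$ at rate $\omega(s(T,T'))\min\{1,\pi_n(T')/\pi_n(T)\}$.
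Let $t_{\mathrm{mix}}$ be the first time at which its total variation distance from $\pi_n$ is at most $1/4$ for every initial tree.
\begin{enumerate}
\item[(a)] If $\omega(s)=1+\log s$, then $t_{\mathrm{mix}}\le C\log n$, and from every initial tree the expected number of rotations up to this time is at most $Cn\log n$.
\item[(b)] If $\omega=1$, then $\frac12\log n\le t_{\mathrm{mix}}\le C\log^2n$ for large $n$.
\end{enumerate}
\end{corollary}

We do not close the gap in (b), where the upper bound amounts to $O(n\log^2n)$ proposed rotations.
In contrast, the rotation walk for the uniform law on binary trees needs $\Omega(n^{3/2})$ steps \citep{MRS}; see \citet{EF} and \citet{AFST} for upper bounds.

For particular solutions of recursions, finer tail estimates than \eqref{bound} are known; see \citet{FH} for quicksort and \citet{AD} for fixed points of smoothing transforms.
The change at $\alpha=1/2$ corresponds to the phase change of limit laws found by \citet{HN} for additive functionals with toll $s^\alpha$.
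For $b=2$, rotations with a size-dependent cost occur in the analysis of treaps by \citet{SA}.
We take the induction for the Laplace transform from the papers cited at the beginning.
Our decomposition of the entropy along the levels of the tree is in the spirit of the work of \citet{MSW} on spin systems.
The new ingredient is a Markov chain of subsets of $\{0,\dots,n\}$, the \emph{cuts}, which records how quickly the lower part of the tree forgets the split at the root.
We analyse it by a coupling and by the results of \citet{BH} and \citet{CGM} on strongly log-concave measures.

Section \ref{sec-cuts} introduces the cuts.
Section \ref{sec-lsi} contains the proofs of Theorem \ref{lsi} and Corollary \ref{mixing}.
Theorem \ref{upper} is proved in Section \ref{sec-upper} and transferred to linear recursive trees in Section \ref{sec-linear}.
The lower bounds follow in Section \ref{sec-lower}.

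We write $|U|$ for the number of nodes of $U$, not counting external nodes, and $f\asymp g$ for $cg\le f\le Cg$.
Constants which may also depend on an integer $m$ are denoted by $C_m$.
We put $a_*:=\min_ka_k$ and $w_a(k):=a(a+1)\cdots(a+k-1)/k!$.
Then $w_1=1$, the sequence $w_a$ is nonincreasing for $a\le1$, and $w_a(k)\asymp(k+1)^{a-1}$ for $a_*\le a\le2$.

\section{Random forests and their cuts}\label{sec-cuts}
An insertion shifts positions by $0$ or $b-1$.
So the weight $a(v)$ of an external node $v$ never changes, and we keep this notation once $v$ has become a node.
Each insertion raises the total weight of the external nodes by $1$.

An \emph{$r$-forest} is a sequence of $r$ possibly empty $b$-ary trees.
The \emph{random $r$-forest} is grown by the rule above from $r$ external nodes.
We allow any cyclic shift of the weights, and all statements below hold for every shift.
Let $\theta$ be the total initial weight.
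A forest $\Phi$ with $N$ nodes has $N!/\prod_vs_v$ orders of insertion, all equally likely, so its probability is
\begin{equation}\label{product}
\pi(\Phi)=\frac1{w_\theta(N)}\prod_{v\in\Phi}\frac{a(v)}{s_v}.
\end{equation}
Divide the trees into groups of consecutive trees with initial weights $\theta_i$.
The group sizes follow a P\'olya urn and take the values $N_i$ with probability
\begin{equation}\label{urn}
w_\theta(N)^{-1}\prod\nolimits_iw_{\theta_i}(N_i).
\end{equation}
By \eqref{product}, the groups are independent random forests given their sizes.
Likewise, consecutive subtrees of a node form a random forest, given their total size and the rest of the tree.

For $r\le b$ we regard an $r$-forest as $r$ consecutive subtrees of an additional node of depth $0$.
Its rotations are those which involve only these subtrees.
The size of a rotation is determined by the forest, so $\cE$ and the Lipschitz condition make sense for forests.
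An $\alpha$-Lipschitz function stays $\alpha$-Lipschitz when it is viewed as a function of some consecutive subtrees of a node and the rest is fixed or averaged independently.

\begin{lemma}\label{connected}
For $r\le b$, any two $r$-forests with $m$ nodes are connected by at most $2(b-1)m$ rotations.
\end{lemma}

\begin{proof}
Place the forest in the last $r$ positions below the additional node.
If some node is not on the rightmost path, take one whose parent is on this path and rotate it to position $b$.
This takes at most $b-1$ rotations and lengthens the path by one.
After at most $m$ rounds the whole forest is this path.
\end{proof}

Now let $\Phi$ be a random $r$-forest with $N$ nodes, where $2\le r\le b$, and let $S$ be the size of its first tree.
Let $a$ be the initial weight of the first tree and $a'$ that of the others together.
Then $a,a'\in[a_*,1]$ and $\theta=a+a'$.

The positions $k_1,\dots,k_N$ chosen in the $N$ steps are independent.
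Let the \emph{top} $\tau_j$ be the forest after $j$ steps.
Let $H_j=(U_1,\dots,U_{(b-1)j+r})$ be the sequence of subtrees of $\Phi$ at the external nodes of $\tau_j$; we write $\Phi=\tau_j\circ H_j$.
The top is a function of $k_1,\dots,k_j$, and $H_j$ is the random forest generated by the remaining positions.
In particular, $\tau_j$ and $H_j$ are independent.
The set of \emph{cuts} is
\[
A_j:=\{y_0<\dots<y_j\}\subset\{0,\dots,N\},\qquad y_i:=i+|U_1|+\dots+|U_{(b-1)i+1}|.
\]
Thus $A_0=\{S\}$.
Split $H_j$ into $j+2$ groups of $1,b-1,\dots,b-1,r-1$ trees.
Their initial weights are $a,1,\dots,1,a'$, and their sizes are the gaps $y_0$, $y_i-y_{i-1}-1$ and $N-y_j$ of $A_j$.

\begin{lemma}\label{cuts}
For every $A\subset\{0,\dots,N\}$ with $j+1$ elements,
\begin{equation}\label{cutlaw}
P(A_j=A)=\frac{w_a(\min A)\,w_{a'}(N-\max A)}{w_{\theta+j}(N-j)}.
\end{equation}
For $j\ge1$ we have $A_{j-1}=A_j\setminus\{y_i\}$, where $i\in\{0,\dots,j\}$ is a function of $k_j$ with law $(a,1,\dots,1,a')/(\theta+j-1)$.
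In particular, $(A_j)$ is a Markov chain, and $S$ and $H_j$ are independent given $A_j$.
\end{lemma}

\begin{proof}
Formula \eqref{cutlaw} is \eqref{urn} for the groups just described.
With $k=k_j$, the forest $H_{j-1}$ arises from $H_j$ by joining $U_k,\dots,U_{k+b-1}$ under a new root.
Let $i$ be the unique integer with $k\le(b-1)i+1\le k+b-2$.
By the definition of the cuts, the element of $A_{j-1}$ with index $l$ is $y_l$ for $l<i$ and $y_{l+1}$ for $l\ge i$.
The value $i=0$ corresponds to $k=1$, the value $i=j$ to the last $r-1$ positions, and every other value to $b-1$ consecutive positions.
This gives the law of $i$.
The last assertions follow from the independence of $k_1,\dots,k_N$.
\end{proof}

\section{A logarithmic Sobolev inequality}\label{sec-lsi}
We keep the notation of Section \ref{sec-cuts}.
We use the convexity of $\Ent$, its chain rule, and the formula
\begin{equation}\label{var}
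\Ent(f)=\inf_{t>0}E[\varphi_t(f)],\qquad\varphi_t(x):=x\log(x/t)-x+t\ge0.
\end{equation}
We also need the following result.
Let $\mu$ be a positive probability on the $k$-subsets of a finite set, $k\ge2$.
Suppose that for all $k$-subsets $A,B$ and all $x\in A\setminus B$ there is $y\in B\setminus A$ with
\begin{equation}\label{exchange}
\mu(A-x+y)\,\mu(B+x-y)\ge\mu(A)\,\mu(B).
\end{equation}
Then $\mu$ is strongly log-concave by \citet[Theorems 3.14 and 2.30]{BH}.
If $A$ has law $\mu$ and $A'$ is obtained by deleting a uniform element, \citet[Lemma 11]{CGM} therefore give
\begin{equation}\label{cgm}
\Ent\big(E[g(A)\mid A']\big)\le(1-1/k)\Ent(g(A))\qquad\text{for all }g\ge0.
\end{equation}

\begin{lemma}\label{contraction}
For $1\le m\le N$ and $g\ge0$ we have
\[
\Ent\big(E[g(A_m)\mid S]\big)\le2m^{-a_*}\Ent(g(A_m)).
\]
\end{lemma}

\begin{proof}
We first check \eqref{exchange} for the law $\mu$ of $A_j$, $j\ge1$.
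Put $n_t(A):=|A\cap[0,t]|$.
By \eqref{cutlaw}, up to an additive constant $\log\mu(A)$ equals
\[
\sum_{t=0}^{N-1}\Big(\min\{1,n_t(A)\}\log\frac{w_a(t)}{w_a(t+1)}+\min\{1,j+1-n_t(A)\}\log\frac{w_{a'}(N-t-1)}{w_{a'}(N-t)}\Big).
\]
Since $a,a'\le1$, the $t$-th term is a concave function of $n_t(A)$.
Let $\delta(t):=n_t(A)-n_t(B)$ and $x\in A\setminus B$.
If $\delta(x)\ge1$, let $y$ be the first point after $x$ at which $\delta$ vanishes.
Otherwise $\delta(x-1)\le-1$, and we let $y$ be minimal with $\delta\le-1$ on $[y,x)$.
In both cases $y\in B\setminus A$.
Wherever the exchange changes the two counts, it lowers the larger and raises the smaller by one.
So \eqref{exchange} follows from concavity.

Next we use the perturbation argument of \citet{HS}.
If $A'$ is obtained from $A$ by a kernel $D$, then by the chain rule and \eqref{var}
\[
\Ent(g(A))-\Ent\big(E[g(A)\mid A']\big)=\sum_{B'}\inf_{t>0}\sum_B\mu(B)D(B,B')\varphi_t(g(B)).
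\]
The right side is monotone and homogeneous in $D$.
As $\theta\le2$, the deletion kernel of Lemma \ref{cuts} is at least $a_*$ times the uniform one.
By \eqref{cgm}, the step from $A_j$ to $A_{j-1}$ thus contracts the entropy by the factor $1-a_*/(j+1)$.
The product over $1\le j\le m$ is at most $2m^{-a_*}$.
\end{proof}

\begin{lemma}\label{triangle}
There is an absolute constant $K_0$ with the following property.
If $X,Y\ge0$ are defined on a finite probability space whose points have mass at least $p$, then
\[
\Ent(X^2)\le K_0\Ent(Y^2)+K_0\log(e/p)\,E[(X-Y)^2].
\]
\end{lemma}

\begin{proof}
If $\|X\|_2\ge2\|Y\|_2$, use $\Ent(X^2)\le\|X\|_2^2\log(1/p)$ and $\|X\|_2\le2\|X-Y\|_2$.
Otherwise we may assume $\|Y\|_2=1$.
Then $X\le2/\sqrt p$, $\Ent(X^2)\le E[\varphi_1(X^2)]$ and $\Ent(Y^2)=E[\varphi_1(Y^2)]$.
On $[0,\infty)$ the functions $\varphi_1(x^2)$ and $(x-1)^2\log(e+x)$ agree up to absolute factors.
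Where $|X-1|\le2|X-Y|$, this gives $\varphi_1(X^2)\le K_0\log(e/p)(X-Y)^2$.
Elsewhere $|X-1|\le2|Y-1|$, hence $X\le2Y+3$ and $\varphi_1(X^2)\le K_0\varphi_1(Y^2)$.
\end{proof}

Let $\cG_h$ be the $\sigma$-field generated by the subtree sizes of $\Phi$ at depth at most $h$, with $s_v=0$ for absent nodes.
Let $\cE^{(m)}$ be the part of $\cE$ that comes from rotations moving a node of depth at most $m$.

\begin{lemma}\label{local}
There are integers $h,m$ and a constant $C$, independent of $N$, such that for every nonnegative function $f$ of $\Phi$
\[
\Ent\big(E[f\mid S]\big)\le\frac1{2bh}\Ent\big(E[f\mid\cG_h]\big)+C\,\cE^{(m)}(\sqrt f).
\]
\end{lemma}

\begin{proof}
Let $W_j$ be the sum of $a(u)2^{\mathrm{depth}(u)}$ over the external nodes $u$ of $\tau_j$.
An insertion at $u$ raises it by at most $3\cdot2^{\mathrm{depth}(u)}$.
Hence $E[W_{j+1}]\le(1+3/(\theta+j))E[W_j]$ and $E[W_m]\le Cm^3$.
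Put $h:=\lceil5\log m\rceil$, and let $\cB$ be the event that all external nodes of $\tau_m$ have depth at most $h$.
By Markov's inequality we can fix $m$ so large that
\[
P(\cB)\ge\tfrac12\qquad\text{and}\qquad4K_0m^{-a_*}\le1/(2bh).
\]
Assume first that $N\ge m$.
Let $\tau'$ be independent of everything else, with the law of $\tau_m$ given $\cB$, and put
\[
\Phi':=\tau'\circ H_m,\qquad X:=E[f(\Phi)\mid S]^{1/2},\qquad Y:=E[f(\Phi')\mid S]^{1/2}.
\]
By \eqref{cutlaw} every value of $S$ has probability at least $c/N$.
We estimate the two terms in Lemma \ref{triangle}.

Given $\Phi$, the order of insertion is uniform.
So each step starts one of the available subtrees with probability proportional to its final size.
If a top $\rho$ with $m$ nodes has $e(\rho)$ orders of insertion, then
\begin{equation}\label{top}
P(\tau_m=\rho\mid\Phi)=\frac{e(\rho)\prod_{v\in\rho}s_v(\Phi)}{N(N-1)\cdots(N-m+1)}.
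\end{equation}

Let $g(A):=E[f(\Phi')\mid A_m=A]=E[f\mid A_m=A,\cB]$.
Lemma \ref{cuts} gives $Y^2=E[g(A_m)\mid S]$.
By \eqref{top}, $P(A_m=A,\cB\mid\Phi)$ is $\cG_h$-measurable.
Hence $g(A)=E[f_h\mid A_m=A,\cB]$ with $f_h:=E[f\mid\cG_h]$.
Since $A_m$ is independent of $\cB$, Jensen's inequality bounds $\Ent(g(A_m))$ by the entropy of $f_h$ under $P(\cdot\mid\cB)$.
By \eqref{var} the latter is at most $2\Ent(f_h)$.
Lemma \ref{contraction} now yields
\begin{equation}\label{first}
\Ent(Y^2)\le4m^{-a_*}\Ent(f_h).
\end{equation}

For the second term, Minkowski's inequality and Lemma \ref{connected} give
\begin{align*}
E[(X-Y)^2]&\le E\big[\big(\sqrt{f(\Phi)}-\sqrt{f(\Phi')}\big)^2\big]\\
&\le C_m\sum_{\rho\sim\rho'}\sum_HP(H_m=H)\big(\sqrt{f(\rho\circ H)}-\sqrt{f(\rho'\circ H)}\big)^2,
\end{align*}
where $\rho,\rho'$ run through the tops with $m$ nodes.
The forests $\rho\circ H$ and $\rho'\circ H$ differ by a rotation of some size $s$ which moves a node of the top.
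In \eqref{top} we bound the factor of this node by $s$ and the other factors by $N$.
This gives $P(\tau_m=\rho)P(H_m=H)\le C_m(s/N)\pi(\rho\circ H)$, and the same for $\rho'$.
Therefore
\[
P(H_m=H)\le C_m\frac sN\min\{\pi(\rho\circ H),\pi(\rho'\circ H)\}.
\]
Since $(s/N)(1+\log N)\le1+\log s$ and $H\mapsto\rho\circ H$ is injective, we obtain
\[
(1+\log N)\,E[(X-Y)^2]\le C_m\,\cE^{(m)}(\sqrt f).
\]
Together with \eqref{first} this proves the claim for $N\ge m$.
For $1\le N<m$, use the same argument with the whole forest as top and with a fixed forest $\Phi'$, so that $\Ent(Y^2)=0$.
The case $N=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lsi}]
A \emph{site} is a pair $\xi=(v,i)$, where $v$ is a vertex of the infinite $b$-ary tree and $1\le i<b$.
Let $\Phi_\xi$ be the forest formed by the subtrees of $T_n$ at the children $i,\dots,b$ of $v$.
Let $N_\xi$ be its size and $S_\xi$ the size of its first tree.
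Order the sites by the depth of $v$ and then lexicographically, and put $\cF_\xi:=\sigma(S_\eta:\eta<\xi)$.
Then $N_\xi$ is $\cF_\xi$-measurable.
Given $\cF_\xi$, the forest $\Phi_\xi$ is a random forest of size $N_\xi$, independent of the rest of the tree.
With $f:=F(T_n)^2$ the chain rule gives a finite sum
\[
\Ent(f)=\sum_\xi D_\xi,\qquad D_\xi:=E\big[\Ent\big(E[f\mid\cF_\xi,S_\xi]\,\big|\,\cF_\xi\big)\big].
\]
We apply Lemma \ref{local}, conditionally on $\cF_\xi$, to $E[f\mid\cF_\xi,\Phi_\xi]$ and take expectations.

The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, and $\pi_n$ factorizes into the law of the rest and the conditional law of $\Phi_\xi$.
So the last term is at most $C$ times the part of $\cE(F)$ coming from rotations of $\Phi_\xi$ within $m$ levels below $v$.
Each rotation occurs for at most $bm$ sites $\xi$.

Given $\cF_\xi$, the $\sigma$-field $\cG_h$ of $\Phi_\xi$ is generated by the $S_\eta$ with $\eta\in\Sigma(\xi)$.
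Here $\Sigma(\xi)$ consists of the sites $(v,i')$ with $i'\ge i$, and of the sites at vertices in the branches $i,\dots,b$ of $v$ which lie fewer than $h$ levels below $v$.
For $\eta\in\Sigma(\xi)$ let $\cA_\eta\subset\cF_\eta$ be generated by $\cF_\xi$ and the $S_{\eta'}$ with $\eta'\in\Sigma(\xi)$, $\eta'<\eta$.
The size $N_\eta$ is $\cA_\eta$-measurable, so $S_\eta$ is independent of $\cF_\eta$ given $\cA_\eta$.
Convexity of the entropy gives
\[
E\big[\Ent\big(E[f\mid\cA_\eta,S_\eta]\,\big|\,\cA_\eta\big)\big]\le D_\eta.
\]
By the chain rule, the first term from Lemma \ref{local} is thus at most $(2bh)^{-1}\sum_{\eta\in\Sigma(\xi)}D_\eta$.
Each $\eta$ lies in at most $bh$ of the sets $\Sigma(\xi)$.
Summation over $\xi$ yields $\Ent(f)\le\frac12\Ent(f)+C\cE(F)$, which is the inequality.

For the last assertion, let $F$ indicate that the first subtree of the root has size $\lfloor n/2\rfloor$.
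By \eqref{urn} this event has probability $p\asymp1/n$, and $\Ent(F^2)=p\log(1/p)$.
At most two rotations of a given tree change the size of this subtree.
So the form with weight $\omega$ is at most $2p\,\omega(n)$, and the assertion follows.
\end{proof}

Let $\Gamma(T):=\sum_{v\in T}(1+\log s_v)$.
A node is the parent in at most $2(b-1)$ rotations, so the weights $1+\log s$ of all rotations of $T$ sum to at most $2b\,\Gamma(T)$.
By \eqref{product} we have $E[e^{\Gamma(T_n)}]\le e^n|\cT_n|/w_{a_1}(n)\le e^{Cn}$.
The entropy inequality therefore gives
\begin{equation}\label{gamma}
E[\Gamma f]\le\Ent(f)+Cn\,E[f]\qquad\text{for all }f\ge0.
\end{equation}

\begin{proof}[Proof of Corollary \ref{mixing}]
The chain in (a) is reversible with Dirichlet form $\cE$.
Let $f_t$ be the density of its law at time $t$ with respect to $\pi_n$.
An inequality $\Ent(F^2)\le K\cE(F)$ implies $\Ent(f_t)\le e^{-4t/K}\Ent(f_0)$ \citep{DS}, and $\Ent(f_0)\le Cn\log n$ by \eqref{product}.
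Pinsker's inequality gives $t_{\mathrm{mix}}\le C\log n$.
By \eqref{gamma} the expected number of rotations up to time $t$ is at most $2b\int_0^t(\Ent(f_u)+Cn)\,du\le Cn(\log n+t)$.

In (b) we can take $K=C\log n$, which gives the upper bound.
For the lower bound, start with all nodes on the leftmost path.
When this path has length $l$, it shortens at rate at most $l$, and only by one.
At time $\frac12\log n$ its length thus dominates a binomial variable with mean $\sqrt n$.
Under $\pi_n$ its mean is $\sum_{j<n}a_1/(a_1+j)\le2+\log n$.
\end{proof}

\section{Upper tail bound for a general functional}\label{sec-upper}
In a recursion of sum type, the influence of the split at the root is given by the toll.
We first bound this influence for an arbitrary $\alpha$-Lipschitz functional.

\subsection{Coupling}
\begin{lemma}\label{toll}
Let $0<\alpha\le1$.
There is a constant $\kappa$ such that for every random $r$-forest with $2\le r\le b$ and $N$ nodes, and every $\alpha$-Lipschitz $F$,
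\[
\big|E[F\mid S]-E[F]\big|\le\kappa N^\alpha.
\]
\end{lemma}

\begin{proof}
Let $\kappa_N$ be the best constant for all such forests with at most $N$ nodes.
Lemma \ref{connected} gives $\kappa_N\le2bN$.
For a forest with at most $b$ trees and $z\le N$ nodes we may reveal the sizes of the trees one after another.
This shows that
\begin{equation}\label{allsizes}
\big|E[F\mid\text{sizes of the trees}]-E[F]\big|\le b\,\kappa_Nz^\alpha.
\end{equation}

For each $j$ fix a top $\rho_j$ with $j$ nodes.
For $A\subset\{0,\dots,N\}$ with $j+1$ elements put
\[
G(A):=E[F(\rho_j\circ H_j)\mid A_j=A].
\]
By Lemma \ref{connected}, replacing $\rho_j$ by another top changes $F$ by at most $2bjN^\alpha$.
With Lemma \ref{cuts} we get, for $m\le N$,
\begin{equation}\label{FG}
\big|E[F\mid S]-E[G(A_m)\mid S]\big|\le2bmN^\alpha.
\end{equation}

Let $\gap(A)$ be the length of the longest run in $\{0,\dots,N\}\setminus A$.
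We claim that if $|A|=j+1\ge2$ and $A'$ arises by deleting one element, then
\begin{equation}\label{delete}
|G(A)-G(A')|\le4bjN^\alpha+2b\,\kappa_N\gap(A')^\alpha.
\end{equation}
The deletion replaces two neighbouring groups of $H_j$ by one group of $H_{j-1}$, which has at most $b-1$ trees and $z\le\gap(A')$ nodes.
The other groups keep their laws.
Choose a top $\rho'$ with $j-1$ nodes in which the external nodes of the new group are siblings.
This is automatic for $j=1$, and for $j>1$ any $b$ consecutive external nodes can be the children of the last node inserted.
Let $\rho$ arise from $\rho'$ by inserting a node $u$ at a position which corresponds to the given deletion in Lemma \ref{cuts}.
Using $\rho$ and $\rho'$ in the definition of $G$ costs at most $4bjN^\alpha$.
After averaging over the other groups, $F$ is an $\alpha$-Lipschitz function of the new group.
Under $(\rho',A')$ this group is a random forest.
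Under $(\rho,A)$ its law is a mixture of laws of the same random forest, conditioned on the sizes of its trees and on the sizes of the $b$ subtrees of $u$.
Two applications of \eqref{allsizes} prove \eqref{delete}.

We now run the chain of cuts forwards.
By Lemma \ref{cuts} and Bayes' formula, given $A_j=A$ the new point is $x\notin A$ with probability
\[
\frac1{N-j}\cdot\begin{cases}
a\,w_a(x)/w_a(\min A),&x<\min A,\\
1,&\min A<x<\max A,\\
a'\,w_{a'}(N-x)/w_{a'}(N-\max A),&x>\max A.
\end{cases}
\]
We have $\sum_{x<y}a\,w_a(x)=y\,w_a(y)$, and $w_a$, $w_{a'}$ are nonincreasing.
So the new point can be generated as follows: draw a uniform point of the complement of $A$, keep it if it lies between $\min A$ and $\max A$, and otherwise move it a suitable random distance, possibly zero, further outwards.

Let $m\ge2$ and $N\ge m^2$, and start from $A_0=\{y\}$.
Let $V_1,\dots,V_m$ be independent and uniform on $\{0,\dots,N\}$.
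In step $j$ we use $V_j$ as the uniform point, unless $V_j\in A_{j-1}$, in which case we draw a fresh one.
Then $V_1,\dots,V_j\in[\min A_j,\max A_j]$.
Hence the new point differs from $V_j$ only if $V_j\in A_{j-1}$ or if $V_j$ is a strict upper or lower record.
The first event has conditional probability at most $1/m$.
The number of records of either kind is dominated by a sum of independent indicators with means $1/j$.
So the number $R$ of such steps satisfies $\|R+1\|_4\le C\log m$.

Put $V:=\{V_1,\dots,V_m\}$.
Counting pairs of points in a common run gives
\[
E[\gap(V)^2]\le2(N+1)\sum_{l=1}^{N+1}\Big(1-\frac l{N+1}\Big)^m\le\frac{8N^2}m.
\]
We can pass from $A_m$ to $V$ through $A_m\cup V$ by at most $2R+1$ insertions and deletions.
Each set on the way misses at most $R$ points of $V$, so its gap is at most $(R+1)(\gap(V)+1)$.
By \eqref{delete} and the inequalities of Cauchy--Schwarz and Jensen,
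\begin{align*}
\big|E[G(A_m)\mid S=y]-E[G(V)]\big|
&\le C_mN^\alpha+C\kappa_NE\big[(R+1)^2(\gap(V)+1)^\alpha\big]\\
&\le\big(C_m+C\kappa_Nm^{-\alpha/2}\log^2m\big)N^\alpha.
\end{align*}
The number $E[G(V)]$ does not depend on $y$.
Fix $m$ with $Cm^{-\alpha/2}\log^2m\le1/4$.
With \eqref{FG} we obtain $|E[F\mid S]-E[F]|\le(C_m+\kappa_N/2)N^\alpha$.
For $N<m^2$ this holds by Lemma \ref{connected}.
Since $\kappa_N$ is finite and nondecreasing, it follows that $\kappa_N\le2C_m$.
\end{proof}

\subsection{The Laplace transform}
Let $n_1,\dots,n_b$ be the sizes of the subtrees of the root of $T_n$, and put $Q:=1-\max_in_i/n$.

\begin{lemma}\label{split}
For all $n\ge1$ and $y\ge0$ we have $E[Q]\ge c$ and $E[e^{-yQ}]\le(1+y)^{-c}$.
\end{lemma}

\begin{proof}
Let $\delta\le1/2$.
Let $a$ be the weight of the $i$-th child of the root and $a'\in[a_*,2]$ the weight of the others together.
By \eqref{urn},
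\[
P(n-n_i\le\delta n)=\sum_{k+1\le\delta n}\frac{w_{a'}(k)w_a(n-1-k)}{w_{a+a'}(n-1)}\le C\delta^{a'}.
\]
Thus $P(Q\le\delta)\le C\delta^{a_*}$ for all $\delta>0$.
This gives $E[e^{-yQ}]\le Cy^{-a_*}$, which suffices for large $y$.
It also gives $P(Q\ge\delta_0)\ge1/2$ for some constant $\delta_0>0$.
Hence $E[Q]\ge\delta_0/2$ and $E[e^{-yQ}]\le(1+e^{-y\delta_0})/2$, which suffices for bounded $y$.
\end{proof}

\begin{lemma}\label{laplace}
Let $0<\alpha\le1$.
There is a constant $K$ such that for all $n$, all $\alpha$-Lipschitz $F:\cT_n\to\mathbb R$ and all $\lambda\ge0$,
\[
\log E\big[e^{\lambda(F-E[F])}\big]\le\Lambda_n:=K\lambda^2\sigma_n^2+x^{2/\alpha}e^{Kx},\qquad\text{where }x:=\lambda n^\alpha.
\]
\end{lemma}

\begin{proof}
We fix $\lambda$ and use induction on $n$, for all shifts of the weights at once.
The case $n=0$ is trivial, with $\Lambda_0=0$.
By Lemma \ref{toll} and \eqref{allsizes}, the centered variable $\Delta:=E[F\mid n_1,\dots,n_b]-E[F]$ satisfies $|\Delta|\le Dn^\alpha$ with $D:=b\kappa$.
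Given their sizes, the subtrees of the root are independent.
We reveal them one at a time and apply the induction hypothesis to each.
This gives
\[
E\big[e^{\lambda(F-E[F])}\big]\le E\Big[\exp\Big(\lambda\Delta+\sum\nolimits_i\Lambda_{n_i}\Big)\Big].
\]
With $n^*:=\max_in_i$ we have
\[
\sigma_n^2-\sum_i\sigma_{n_i}^2\ge n\sum_{n^*<k\le n}k^{2\alpha-2}\ge Qn^{2\alpha},\qquad n^2-\sum_in_i^2\ge Qn^2.
\]
As $x^{2/\alpha}=\lambda^{2/\alpha}n^2$, it follows that $\Lambda_n-\sum_i\Lambda_{n_i}\ge Qy$ with $y:=Kx^2+x^{2/\alpha}e^{Kx}$.
It remains to show $E[e^{\lambda\Delta-Qy}]\le1$.
The Cauchy--Schwarz inequality, Hoeffding's lemma and Lemma \ref{split} give
\[
2\log E[e^{\lambda\Delta-Qy}]\le\min\{2D^2x^2,2Dx\}-c\log(1+2y).
\]
Here $\log(1+2y)$ is at least $x^2\log(1+2K)$ for $x\le1$ and at least $Kx$ for $x\ge1$.
So the right side is nonpositive if $K$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
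It suffices to bound the right tail, since $-F$ is also $\alpha$-Lipschitz.
Let $\alpha>0$, put $u:=t/n^\alpha$, and take
\[
\lambda:=\varepsilon\min\{t/\sigma_n^2,\ n^{-\alpha}\log(1+u)\},\qquad\varepsilon:=\frac1{2(K+2/\alpha)}.
\]
Then $K\lambda^2\sigma_n^2\le K\varepsilon\lambda t$, and
\[
x^{2/\alpha}e^{Kx}\le x^2e^{(K+2/\alpha)x}\le\varepsilon x\log(1+u)\sqrt{1+u}\le\varepsilon xu=\varepsilon\lambda t.
\]
Hence $\Lambda_n\le\lambda t/2$, and Chernoff's bound is $e^{-\lambda t/2}=e^{-\varepsilon I_n(t)/2}$.

Let $\alpha=0$.
Theorem \ref{lsi}, the mean value theorem and \eqref{gamma} give
\[
\Ent(e^{\lambda F})\le C\lambda^2E[\Gamma e^{\lambda F}]\le C\lambda^2\big(\Ent(e^{\lambda F})+nE[e^{\lambda F}]\big).
\]
For $\lambda$ below a small constant we obtain $\Ent(e^{\lambda F})\le Cn\lambda^2E[e^{\lambda F}]$.
This means that the derivative of $\lambda^{-1}\log E[e^{\lambda F}]$ is at most $Cn$.
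Integration gives $\log E[e^{\lambda(F-E[F])}]\le Cn\lambda^2$ (Herbst's argument).
By Lemma \ref{connected} we may assume $t\le2bn$.
The choice $\lambda=\varepsilon t/n$ with small $\varepsilon$ then gives the bound $e^{-ct^2/n}\le e^{-cI_n(t)}$.
\end{proof}

\subsection{Random linear recursive trees}\label{sec-linear}
For integer $\beta$, \citet{Mu} transfers results from $b$-ary trees to linear recursive trees by means of edges of weight zero.
For $\beta=1$, bijections with ternary increasing trees appear in \citet{JKP}.
With periodic weights, a construction of this kind works for every real $\beta\ge0$.

\begin{proof}[Proof of Corollary \ref{linear}]
For $\beta>0$ take $b=3$, $a_1=1/(1+\beta)$ and $a_2=\beta/(1+\beta)$.
For $\beta=0$ take $b=2$.
From $T\in\cT_{n-1}$ we build a rooted tree $L(T)$ on the nodes of $T$ and one additional root.
Every external node has an owner, and the initial one is owned by the additional root.
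When an external node owned by $o$ becomes a node $v$, we make $v$ a child of $o$ in $L(T)$.
One of the new external nodes is given to $v$: the first one if $b=2$, and the first one with an odd position among all external nodes if $b=3$.
The others are given to $o$.
The result does not depend on the order of insertion.
At all times the weight owned by $o$ is $(1+\beta\deg(o))/(1+\beta)$.
So $L(T_{n-1})$ is the random linear recursive tree of size $n$.

Consider a rotation $T\sim T'$ of size $s$ which moves the child $u$ of $v$ from position $j$ to $j+1$.
Let $o$ be the parent of $v$ in $L(T)$.
Only $u$ and the subtrees $U_j,\dots,U_{j+b}$ are affected, and together they have at most $2s$ nodes.
Each of these subtrees encodes the same set of branches in $L(T)$ and in $L(T')$, attached to one of $o$, $v$, $u$.
The parent of $u$ is $o$ or $v$.
Slide all children of $u$ to the parent of $u$.
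Then slide to $o$ all affected branches that are attached to $v$, including $u$ if it is a child of $v$.
From $L(T)$ and from $L(T')$ this leads to the same tree.
Hence $|F(L(T))-F(L(T'))|\le4(2s)^\alpha$.
Now apply Theorem \ref{upper} to $(F\circ L)/8$ and use $I_{n-1}(t/8)\ge I_n(t)/64$.
\end{proof}

\section{Lower tail bounds}\label{sec-lower}
The two terms of $I_n$ have different origins.
The second comes from a long path of large subtrees, as in the lower bounds of \citet{MH} and \citet{AN}.
The first comes from many small independent contributions.
For it we use the following consequence of the theorem of \citet{MS}.
If $\epsilon_i$ are independent uniform signs and $d\ne0$ is a real vector, then with absolute constants
\begin{equation}\label{rademacher}
P\Big(\sum\nolimits_i\epsilon_id_i\ge t\Big)\ge c\exp\big(-Ct^2/\|d\|_2^2\big)\qquad\text{for }0\le t\le c\|d\|_2^2/\|d\|_\infty.
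\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $u:=t/n^\alpha$.
Since $\sigma_n\ge n^\alpha$, we have $1\le u\le cn$ and $I_n(t)\ge\log2$.
So we may assume that $n$ is large, and constant factors can be absorbed into the exponent.

Let $J$ be the number of nodes with $s_v\ge n/2$.
Then $F_1:=(n/2)^\alpha J$ is $\alpha$-Lipschitz.
From $\sum_in_i^2\le(1-Q)n^2$ and $E[Q]\ge c$ we get $E[\sum_vs_v^2]\le Cn^2$ by induction, so $E[J]\le C$.
Put $k:=\lceil2u+E[J]\rceil$; we may assume $4k\le n$.
With probability at least $a_1^{4k}/(4k)!$ the first $4k$ nodes are all inserted in the leftmost position.
Given this, the expected number of nodes of $T_n$ outside the subtree of the $k$-th node is
\[
k-1+(n-4k)\frac{k-1}{a_1+4k}\le\frac n4.
\]
Thus $J\ge k$ with conditional probability at least $1/2$, and
\[
P(F_1-E[F_1]\ge t)\ge\exp(-Cu\log(1+u)).
\]
This proves the theorem whenever $u\log(1+u)\le Ct^2/\sigma_n^2$.
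That covers $\alpha>1/2$, the range $t\ge n^{2/3}$ for $\alpha=1/2$, and the range $t\ge\varepsilon n$ for $0<\alpha<1/2$, with any fixed $\varepsilon>0$.
For $\alpha=0$ we take $c\le\varepsilon$ in the statement.

For the remaining cases let $\ell:=2$ if $\alpha<1/2$ and $\ell:=\sqrt n$ if $\alpha=1/2$.
Write $v1$ and $vb$ for the first and the last child of $v$, and put
\[
d_v:=\big(\sqrt{s_{v1}}-\sqrt{s_{vb}}\big)\mathbf 1_{\{s_v\le\ell\}},\qquad F_2:=\frac16\sum_vd_v,\qquad Y:=\sum_vd_v^2.
\]
A rotation of size $s$ changes only the terms of the moved node and of its parent, each by at most $2\min\{s,\ell\}^{1/2}$.
So $F_2$ is $\alpha$-Lipschitz.
The first and the last child of a node have the same position modulo $b-1$, so exchanging their subtrees preserves \eqref{product}.
We do this at every node independently with probability $1/2$.
This shows that $6F_2$ has the law of $\sum_v\epsilon_vd_v$, with signs independent of $T_n$.
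In particular $E[F_2]=0$.
We have $|d_v|\le\sqrt\ell$, and $t\le\varepsilon n$ or $t\le n^{2/3}$, respectively.
By \eqref{rademacher}, for small $\varepsilon$ it suffices to show that $P(Y\ge c\sigma_n^2)\ge c$.

By \eqref{urn}, given $s_v$ we have $s_{v1}\ge\frac34(s_v-1)$ with probability at least $c$.
Hence
\[
E[Y]\ge c\,E\Big[\sum_{v\in T_n}(s_v-1)\mathbf 1_{\{s_v\le\ell\}}\Big].
\]
Let $\ell=2$, and consider a node inserted between the steps $n/3$ and $2n/3$.
As long as its subtree has at most two nodes, each later step falls into this subtree with probability $\asymp1/n$.
So its final size is $2$ with probability at least $c$.
Thus $E[Y]\ge cn$, and the claim follows because $Y\le n$.

Let $\ell=\sqrt n$, and let $v$ be the node inserted in step $j$, where $n^{3/4}\le j\le n/2$.
The first two moments of the P\'olya urn give $E[s_v-1]\ge cn/j$ and $E[s_v^2]\le C(n/j)^2$.
So $E[s_v\mathbf 1_{\{s_v>\ell\}}]\le Cn^{-1/4}n/j$, and summation over $j$ gives $E[Y]\ge cn\log n$.
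Moreover $Y/(8n^{1/4})$ satisfies the Lipschitz condition with $\alpha=1/2$.
By Theorem \ref{upper}, $Y\ge E[Y]/2$ with probability tending to $1$.
\end{proof}

\end{document}
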